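# On the Choice of Transformation in Transformation Based Markov Chain Monte Carlo and a Universal Limit on Its Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformation based Markov chain Monte Carlo (TMCMC) updates all $d$ coordinates at once, applying to each either a transformation or its inverse, driven by a single random number. Dey and Bhattacharya (2017) showed that with the additive transformation the chain moves on a time scale of $d$ iterations. We ask whether some other transformation, possibly designed with complete knowledge of the target, can do better.

No continuous transformation can. For every probability density on $\mathbb R^d$, every TMCMC algorithm with continuous transformations has spectral gap at most $4.05/d$. With $K$ tries and increasing transformations the gap is at most $2\{1-(K+1)^{-2/d}\}$, and this bound, capped at one, is asymptotically attained on product targets. In contrast, a transformation with one point of discontinuity has a dimension-free gap in all three set-ups of Dey and Bhattacharya. Finally, for targets with extensive dependence, such as a Gaussian autoregression, not even discontinuous transformations improve on the order $1/d$.

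## 1 Introduction

The TMCMC method of Dutta and Bhattacharya (2014) leaves the user free to choose a transformation. Dey and Bhattacharya (2017), henceforth DB, describe additive, multiplicative and mixed choices, and develop the optimal scaling theory of the additive one. They treat i.i.d. targets, independent but non-identical targets, and changes of measure from a Gaussian. Their acceptance rate of 0.439 replaces the 0.234 of random walk Metropolis (RWM; Roberts, Gelman and Gilks, 1997), but the time scale is the same as for RWM.

It is natural to suspect that this time scale is a defect of the additive transformation. The general method allows nonlinear maps adapted to the target, and it corrects for them through a Jacobian. Moreover, the preconditioned Crank–Nicolson (pCN) algorithm also applies a random continuous increasing map to each coordinate, and it can have a dimension-free spectral gap (Hairer, Stuart and Vollmer, 2014). We therefore ask: *how fast can TMCMC be when the transformation is chosen in the best possible way?*

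The closest upper bounds known to us concern translations. Andrieu, Lee, Power and Wang (2024) prove that the optimally scaled gap of Gaussian RWM has order $1/d$ for well-conditioned log-concave targets. For $K$ Gaussian random walk proposals and an $m$-strongly convex, $L$-smooth potential, Pozza and Zanella (2024) bound the gap by a constant times $(L/m)(\log K+\log d)^2/d$. Such bounds balance the length of a step against its acceptance probability, and they rely on the form of both the proposal and the target. Caracciolo, Pelissetto and Sokal (1994) allow general proposals that are reversible for a given reference measure. Their bound is informative only when the target is far from that measure.

Our answer has three parts.

1. **Continuous transformations never improve on the order $1/d$.** Nothing is assumed about the target density. The bound extends to multiple-try TMCMC, which DB propose for future study, and there we find the exact asymptotic value of the best gap.
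2. **One discontinuity removes the barrier in the set-ups of DB.** The resulting algorithm still uses a single scalar and $d$ random signs.
3. **Extensive dependence restores the barrier for all measurable transformations.**

The first part rests on a simple observation. An increasing map does not change conditional quantile levels. Hence, once we condition on the move that was accepted, the states before and after the move have the same quantile levels. All displacement must come from the effect of this conditioning, and an accept–reject decision carries at most one bit.

The paper is organized as follows. Section 2 describes the class of algorithms. Section 3 gives the bound for continuous transformations, and Section 4 shows that it is sharp for many tries. Sections 5 and 6 treat discontinuous transformations. Section 7 makes comparisons with existing algorithms, and Section 8 concludes. Proofs are in the supplement, whose sections carry the prefix "S-".

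## 2 A brief overview of transformation chains

Let $\pi$ denote both a probability density on $\mathbb R^d$ and the corresponding measure. From the state $x$, TMCMC draws $b\in\{-1,0,1\}^d$ with probability $P(b)$ and, independently, $\epsilon\sim\varrho$. It proposes
$$x^*=\big(T^{b_1}(x_1,\epsilon),\ldots,T^{b_d}(x_d,\epsilon)\big),$$
where $T^{+1}(\cdot,\epsilon)$ and $T^{-1}(\cdot,\epsilon)$ are mutually inverse bijections of $\mathbb R$ and $T^0$ is the identity. With $J$ the Jacobian of the move, the acceptance probability is
$$\min\left\{1,\frac{P(-b)\,\pi(x^*)}{P(b)\,\pi(x)}\,J\right\}.\tag{1}$$
The density $\varrho$ is absent from (1), because the chain returns from $x^*$ to $x$ with the same $\epsilon$.

We allow the transformations to differ between coordinates and to depend on $\pi$. We also allow $\epsilon$ to have any dimension and $b$ to have any law.

### 2.1 Detailed balance and multiple tries

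Call $\theta=(b,\epsilon)$ the *label* of the move and $\theta^c=(-b,\epsilon)$ its *conjugate*. More generally, let the labels lie in a standard Borel space with a Borel involution $\theta\mapsto\theta^c$. Let $T_\theta$ be bijections of $\mathbb R^d$, jointly Borel in $(\theta,x)$, with $T_{\theta^c}=T_\theta^{-1}$.

A *$K$-try chain* draws at most $K$ labels from a joint law that does not involve the current state $x$. It selects one of them, or none, by any randomized rule depending on $x$ and the labels. It moves to $T_\theta x$ if $\theta$ is selected, and otherwise stays at $x$.

Let $\Gamma(dx,d\theta)$ be the sub-probability law of the current state and the selected label when the current state has law $\pi$. Its total mass $\alpha$ is the *acceptance rate*. We require detailed balance in the form used by TMCMC:
$$\Gamma\text{ is invariant under }(x,\theta)\mapsto(T_\theta x,\theta^c).\tag{2}$$
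If $Q$ is the sum of the marginal laws of the labels, then
$$\Gamma\le\pi\otimes Q,\qquad Q\text{ has mass at most }K.\tag{3}$$
Ordinary TMCMC, TMCMC within Gibbs and RWM are all one-try chains.

We call the chain *monotone* if the $i$-th component of every $T_\theta x$ depends only on $x_1,\ldots,x_i$ and is monotone in $x_i$, in a direction $s_i(\theta)\in\{-1,+1\}$ that does not depend on $x$. We call it *increasing* if all $s_i(\theta)=+1$.

A continuous bijection of $\mathbb R$ is monotone, so every TMCMC algorithm with continuous transformations is monotone. The definition also covers random walks run in the coordinates of a triangular transport map (Parno and Marzouk, 2018).

### 2.2 Measures of efficiency

For consecutive states $X,Y$ of the stationary chain, put
$$\mathcal E(f)=\tfrac12E\{f(Y)-f(X)\}^2,\qquad \mathrm{Gap}=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_\pi(f)},$$
where the infimum is over non-constant $f\in L^2(\pi)$. Indicators of small sets show that $\mathrm{Gap}\le1$.

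Let $\tau(f)$ be the integrated autocorrelation time of $f$. It is the integral of $(1+\lambda)/(1-\lambda)$ against the normalized spectral measure of $f-\pi(f)$. Jensen's inequality and the definition of the gap give
$$\frac{2\,\mathrm{Var}_\pi(f)}{\mathcal E(f)}-1\le\tau(f)\le\frac2{\mathrm{Gap}}-1.\tag{4}$$

## 3 Continuous transformations when the target density is arbitrary

An arbitrary target need have neither moments nor derivatives, so we cannot rely on the coordinates as test functions. We use their normal scores instead.

For a density $\mu$ on $\mathbb R^d$, let $F_i^\mu(\cdot\mid x_{<i})$ be the conditional distribution function of the $i$-th coordinate given the preceding ones. With $\Phi$ the standard normal distribution function, define
$$G_i^\mu(x)=\Phi^{-1}\big(F_i^\mu(x_i\mid x_{<i})\big).$$
If $X\sim\mu$, then $G^\mu(X)\sim N(0,I_d)$ (Rosenblatt, 1952). We call $G^\mu(X)$ the *normal scores* of $X$, and write $z=G^\pi$. Thus $z_1,\ldots,z_d$ are orthonormal in $L^2(\pi)$. For a product target, $z_i$ is a function of $x_i$ alone.

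The following theorem is proved in Section S-2. The analytic tool is Talagrand's (1996) transport calculation. The additional point is that, given the selected label, one Gaussian vector serves as the normal scores of both the old and the new state.

**Theorem 3.1.** *Let $\pi$ be any probability density on $\mathbb R^d$, and consider a $K$-try chain with acceptance rate $\alpha>0$.*

*(a) If the chain is increasing, then*
$$\sum_{i=1}^d\mathcal E(z_i)\le\min\left\{4\alpha\log\frac K\alpha,\ \ 2d\big(1-(K+1)^{-2/d}\big)\right\}.$$

*(b) If the chain is monotone, then*
$$\sum_{i=1}^d\mathcal E(|z_i|)\le4\alpha\log\frac K\alpha .$$

Since $\alpha\log(1/\alpha)\le1/e$ and $\mathrm{Var}_\pi|z_i|=0.36338\ldots$, the theorem and (4) give the following.

**Corollary 3.1.** *For every target density, TMCMC with continuous transformations satisfies*
$$\mathrm{Gap}\le\frac{4.05}{d}.$$
*If the transformations are increasing, then*
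$$\mathrm{Gap}\le\frac{4\alpha\log(1/\alpha)}d\le\frac4{ed},\qquad \frac1d\sum_{i=1}^d\tau(z_i)\ge\frac{ed}2-1.$$

The last inequality shows that the slowness is not confined to the tails. It is visible in $d$ observables that are standard normal under the target.

### 3.1 TMCMC within Gibbs and systematic scans

The order $1/d$ is attained. Let $\pi$ be uniform on $[0,1]^d$, choose one coordinate at random, and add $\pm\epsilon$ to it with $\epsilon$ uniform on $(0,1)$. This resamples the chosen coordinate with probability $1/2$ and otherwise leaves it unchanged. The gap is therefore exactly $1/(2d)$.

Cycling through different updates, which destroys reversibility, does not remove the barrier.

**Corollary 3.2.** *Let $X_0\sim\pi$, and obtain $X_n$ by one step of each of $n$ increasing one-try chains with target $\pi$. Then*
$$\frac1d\sum_{i=1}^d\mathrm{Corr}\big(z_i(X_0),z_i(X_n)\big)\ge2^{1-2n/d}-1.$$
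*In particular, the average correlation is positive whenever $n<d/2$.*

## 4 Optimal speed of multiple-try TMCMC when the target density is a product

We next show that Theorem 3.1(a) has the correct constant, and the correct dependence on $K$, when there are many tries.

The chain that attains the bound combines the two transformations emphasized by DB. Multiplicative moves refresh the radius, and additive moves change the direction. The additive move is chosen from the list of tries by rejection sampling, as in channel simulation (Harsha, Jain, McAllester and Radhakrishnan, 2010). The proof is in Section S-3.

**Theorem 4.1.** *Let $\pi(x)=\prod_{i=1}^df_i(x_i)$, where the $f_i$ are positive densities on $\mathbb R$. Let $\mathrm{Gap}^*(d,K)$ be the supremum of the gap over all $K$-try chains whose transformations are coordinatewise, continuous and increasing. Then, as $\min(d,K)\to\infty$,*
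$$\mathrm{Gap}^*(d,K)=(1+o(1))\min\big\{1,\ 2(1-K^{-2/d})\big\},$$
*uniformly in the $f_i$.*

By Theorem 3.1, the same formula holds if the supremum is also taken over all target densities.

**Corollary 4.1.** *If $K\to\infty$ and $\log K=o(d)$, then*
$$\mathrm{Gap}^*(d,K)=(4+o(1))\frac{\log K}{d}.$$
*If $K=\lceil2^{\beta d}\rceil$ with $\beta>0$ fixed, then $\mathrm{Gap}^*(d,K)\to1$ if and only if $\beta\ge1/2$.*

## 5 A discontinuous transformation in the i.i.d., non-identical and dependent set-ups

All three set-ups of DB have the form
$$\pi(x)\propto e^{-\Psi(x)}\prod_{i=1}^df_i(x_i),\tag{5}$$
where the $f_i$ are positive densities with distribution functions $F_i$. Define the *quantile rotation*
$$T^{\pm1}(x_i,\epsilon)=F_i^{-1}\big((F_i(x_i)\pm\epsilon)\bmod1\big).\tag{6}$$
At the one point where the reduced argument is zero, we rotate once more. The two maps are then mutually inverse bijections of $\mathbb R$, each with a single point of discontinuity.

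Take $\epsilon$ uniform on $(0,1)$ and let the $b_i$ be independent fair signs. The Jacobian is $\prod_if_i(x_i)/f_i(x_i^*)$, so (1) becomes $\min\{1,e^{\Psi(x)-\Psi(x^*)}\}$.

Proposals that preserve a reference measure are a well-known route to dimension-free performance. See Hairer, Stuart and Vollmer (2014), Vollmer (2015) and, for general results on inheriting a gap, Kim and Rao (2026). The point here is that one scalar suffices, and that $\Psi$ needs only a growth condition. The proof is in Section S-4.

**Theorem 5.1.** *Suppose that in (5)*
$$0\le\Psi(x)\le\sum_{i=1}^d\psi_i(x_i),\qquad\sum_{i=1}^d\int\psi_if_i\le B,$$
*for some functions $\psi_i\in L^1(f_i)$. Then TMCMC with the quantile rotation has*
$$\mathrm{Gap}\ge\tfrac17e^{-4B}.$$
*If $\Psi=0$, then $\mathrm{Gap}\ge1/2$.*

**Corollary 5.1.** *In each of the three set-ups of DB, the gap of this algorithm is bounded below uniformly in $d$.*

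Indeed, $\Psi=0$ in the first two set-ups. In the third, $f_j$ is the $N(0,\lambda_j^2)$ density with $\lambda_j\le M_+j^{-\kappa}$, and
$$M_1\le\Psi(x)\le M_2\Big(1+\sum_jj^{2s}x_j^2\Big),\qquad s<\kappa-\tfrac12,$$
with constants free of $d$. We may assume $M_2\ge0$. After subtracting $M_1$ from $\Psi$, we can take
$$B=M_2\Big(1+M_+^2\sum_{j\ge1}j^{2s-2\kappa}\Big)-M_1<\infty .$$

By (4), all stationary autocorrelation times are then bounded uniformly in $d$. We make no claim of a dimension-free burn-in from a fixed starting point.

## 6 Arbitrary transformations for a more strongly dependent family of distributions

The targets of Section 5 are close to products. To measure the departure from a product, let $\pi_1,\ldots,\pi_d$ be the marginal densities of $\pi$, and put
$$\Lambda(x)=\log\frac{\pi(x)}{\prod_i\pi_i(x_i)},\qquad V=\mathrm{Var}_\pi(\Lambda).$$
We assume that, for some $q\ge1$ and all nonnegative Borel functions $g_i$,
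$$E_\pi\prod_{i=1}^dg_i(X_i)\le\prod_{i=1}^d\big\{E_\pi g_i(X_i)^q\big\}^{1/q}.\tag{7}$$
For example, Hölder's inequality gives (7) when $\pi$ is a product of blocks of size at most $q$.

We now allow all coordinatewise Borel bijections that preserve Lebesgue null sets in both directions. This is the condition under which the moves have Jacobians.

The use of a log density ratio as a slow observable is due to Caracciolo, Pelissetto and Sokal (1994). Their argument needs a reference measure for which the proposal is reversible, and our maps need not have one. Condition (7) shows that accepted moves nevertheless nearly preserve the product of the marginals. The proof is in Section S-5.

**Theorem 6.1.** *Let $\pi$ be a positive density satisfying (7), with $0<V<\infty$. Then every one-try chain with such coordinatewise transformations has*
$$\mathrm{Gap}\le\frac{4(1+q)^2}{e^2\,V}.$$

**Corollary 6.1.** *If $\pi$ is Gaussian with nonsingular correlation matrix $C\ne I_d$, then every such chain has*
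$$\mathrm{Gap}\le\frac{8\,\{1+\lambda_{\max}(C)\}^2}{e^2\sum_{i\ne j}C_{ij}^2}.$$
*In particular, if $C_{ij}=\rho^{|i-j|}$ with $0<|\rho|<1$ and $d\ge2$, then*
$$\mathrm{Gap}\le\frac{2.2}{(d-1)\rho^2(1-|\rho|)^2}.$$

## 7 Comparison with existing algorithms

### 7.1 Comparison with additive TMCMC

For $\pi=N(0,I_d)$ we have $z(x)=x$, so $2\sum_i\mathcal E(z_i)$ is the expected squared jump. A translation of length $r$ is accepted with mean probability $2\Phi(-r/2)$. Hence, in every dimension, the expected squared jump of additive TMCMC with scale $\ell$ equals the diffusion speed of DB,
$$g(\ell)=4\ell^2\int_0^\infty u^2\Phi(-u\ell/2)\phi(u)\,du,$$
where $\phi=\Phi'$. At their optimum $\ell=2.426$ this is $0.744$.

Theorem 3.1 bounds the same quantity by $8/e=2.943$ for all increasing one-try chains. On this target, no increasing transformation gains as much as a factor of four over the additive one.

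### 7.2 Comparison with RWM

Andrieu et al. (2024, Theorem 1) show the following. If $-\log\pi$ is $m$-strongly convex and $L$-smooth, then RWM with increments $N(0,(Ld)^{-1}I_d)$ has gap at least $c\,m/(Ld)$, where $c>0$ is universal.

For the autoregression in Corollary 6.1, one has $L/m\le(1+|\rho|)^2/(1-|\rho|)^2$. Thus, for fixed $\rho$, the best gap over all coordinatewise transformations has order exactly $1/d$, and RWM attains that order.

For translations, the two states determine the label, so (2) is ordinary reversibility. The random walk schemes of Pozza and Zanella (2024) are therefore increasing $K$-try chains. As a special case, Theorem 3.1 replaces their bound by $4\log(K+1)/d$.

### 7.3 Comparison with pCN

On $N(0,I_d)$, pCN makes the move $x\mapsto\rho x+\sqrt{1-\rho^2}\,\xi$, with $\xi\sim N(0,I_d)$ and $0<\rho<1$. Its gap is $1-\rho$, although the move is coordinatewise, continuous and increasing.

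The only hypothesis of Theorem 3.1 that fails is (2). The pCN chain returns by means of a different $\xi$, which depends on the state, and the density of $\xi$ enters its Hastings ratio. TMCMC returns by inverting the move with the same $\epsilon$. This is the feature that removes $\varrho$ from (1), and for continuous transformations it also forces the time scale $d$.

## 8 Conclusion

The time scale found by DB is a limitation of every continuous transformation, on every target density. Multiple tries improve it only logarithmically until their number is exponential in $d$. Discontinuous transformations escape the barrier for the targets considered by DB, but not for targets whose dependence is extensive in the sense of Section 6.

Two questions remain open. For one try and increasing transformations, we have only placed the supremum of $d\cdot\mathrm{Gap}$ between $1/2$ and $4/e$. We also do not know which weakly dependent targets attain the order $1/V$ in Theorem 6.1.

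# Supplementary Material

Throughout, $\gamma$ is the $N(0,I_d)$ density. The product of a sign vector and a vector is taken coordinatewise.

## S-1 Two lemmas on normal scores

The first lemma is a form of the uniqueness of the Knothe–Rosenblatt map.

**Lemma S.1.** *Let $X$ have a density on $\mathbb R^d$. Let $H$ be a Borel map whose $i$-th component, possibly extended-real-valued, depends only on $x_1,\ldots,x_i$ and is weakly monotone in $x_i$ in a fixed direction $s_i$. Suppose that $Y=H(X)$ also has a density on $\mathbb R^d$. If $W$ denotes the normal scores of $X$, then those of $Y$ equal $sW$ almost surely.*

*Proof.* The first $i$ coordinates of a random vector with a density can be recovered almost surely from its first $i$ normal scores, through conditional quantile functions. The two therefore generate the same $\sigma$-field up to null sets.

Suppose that the claim holds for all indices below $i$. Then $X_{<i}$ and $Y_{<i}$ generate the same $\sigma$-field up to null sets. Conditionally on it, $Y_i=h(X_i)$ for a monotone function $h$, and both variables are atomless.

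If $h$ is nondecreasing, the events $\{h(X_i)\le h(x)\}$ and $\{X_i\le x\}$ differ by a subset of the null event $\{Y_i=h(x)\}$. The conditional distribution functions then satisfy $F_{Y_i}(h(x))=F_{X_i}(x)$. If $h$ is nonincreasing, the same argument gives $F_{Y_i}(h(x))=1-F_{X_i}(x)$. Applying $\Phi^{-1}$ completes the induction. ∎

The second lemma is Talagrand's (1996) calculation. We need its dimensional form (see Bolley, Gentil and Guillin, 2018) for the triangular coupling itself, so we include the proof.

**Lemma S.2.** *Let $Z$ have a density $\mu\le\gamma/m$, where $m>0$, and let $W$ be its normal scores. Then*
$$E(Z\cdot W)\ge d\exp\left\{\frac{\log m}d+\frac{E|Z|^2-d}{2d}\right\},\tag{S1}$$
*and*
$$E|Z-W|^2\le2\log(1/m).\tag{S2}$$

*Proof.* The bound on $\mu$ makes $Z$ square integrable. Given $Z_{<i}$, the variable $W_i$ is standard normal and $Z_i=A_i(W_i)$ almost surely. Here $A_i$ is the conditional quantile function composed with $\Phi$. It is nondecreasing and satisfies
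$$F_i^\mu(A_i(w)\mid Z_{<i})=\Phi(w)\quad\text{for all }w.$$

Put $D_i=A_i'(W_i)$, which exists almost surely. Since $Z_i$ has a conditional density, the conditional distribution function is almost surely differentiable at $Z_i$, with derivative $\mu(Z_i\mid Z_{<i})$. The chain rule gives $\mu(Z_i\mid Z_{<i})D_i=\phi(W_i)$. Therefore
$$\prod_{i=1}^dD_i=\frac{\gamma(W)}{\mu(Z)}\ge m\exp\left(\frac{|Z|^2-|W|^2}2\right).$$

Integration by parts gives
$$E(Z_iW_i\mid Z_{<i})=\int\phi\,dA_i\ge\int\phi(w)A_i'(w)\,dw=E(D_i\mid Z_{<i}).$$
By the inequality of arithmetic and geometric means, $E(Z\cdot W)\ge d\,E(\prod_iD_i)^{1/d}$. Jensen's inequality now yields (S1).

For (S2), apply $e^t\ge1+t$ in (S1) and substitute the result into $E|Z-W|^2=E|Z|^2+d-2E(Z\cdot W)$. ∎

## S-2 Proof of Theorem 3.1 and Corollary 3.2

We first prove a statement that does not require reversibility.

**Proposition S.3.** *Let the maps $T_\theta$ be monotone in the sense of Section 2.1. Let $\Gamma_0(dx,d\theta)$ be a measure of mass $\alpha\in(0,1]$, and let $\Gamma_1$ be its image under $(x,\theta)\mapsto(T_\theta x,\theta)$. Suppose that $\Gamma_j\le\pi\otimes Q_j$ for $j=0,1$, where each $Q_j$ has mass at most $N$. Then*
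$$\int|z(x)-s(\theta)z(T_\theta x)|^2\,d\Gamma_0\le8\alpha\log(N/\alpha).\tag{S3}$$
*If, in addition, the maps are increasing and both $\Gamma_j$ have first marginal $\pi$, then*
$$\int|z(x)-z(T_\theta x)|^2\,d\Gamma_0\le4d(1-N^{-2/d}).\tag{S4}$$

*Proof.* Let $(X,\theta)\sim\Gamma_0/\alpha$. Put $Y=T_\theta X$, $Z_0=z(X)$ and $Z_1=z(Y)$.

The measures $\Gamma_0$ and $\Gamma_1$ have the same label marginal. Let $m_j$ be its density with respect to $Q_j$. Then $E\{1/m_j(\theta)\}\le N/\alpha$, so by Jensen's inequality
$$E\log\{1/m_j(\theta)\}\le\log(N/\alpha).\tag{S5}$$

Condition on $\theta$. The laws of $X$ and $Y$ are bounded by $\pi/m_0(\theta)$ and $\pi/m_1(\theta)$ respectively. Since $z$ maps $\pi$ to $\gamma$, the vector $Z_j$ has a conditional density bounded by $\gamma/m_j(\theta)$.

Let $W$ be the normal scores of $X$ *under its conditional law given $\theta$*. Apply Lemma S.1 to the three maps $X\mapsto Z_0$, $X\mapsto Y$ and $Y\mapsto Z_1$. It shows that the conditional normal scores of $Z_0$ are $W$, and that those of $Z_1$ are $s(\theta)W$. By (S2),
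$$
\begin{aligned}
E\big(|Z_0-sZ_1|^2\mid\theta\big)&\le2E\big(|Z_0-W|^2\mid\theta\big)+2E\big(|Z_1-sW|^2\mid\theta\big)\\
&\le4\log\frac1{m_0(\theta)}+4\log\frac1{m_1(\theta)}.
\end{aligned}
$$
Taking expectations, using (S5) and multiplying by $\alpha$ proves (S3).

Under the additional hypotheses, $\alpha=1$ and each of $Z_0$, $Z_1$ and $W$ is unconditionally $N(0,I_d)$. Apply (S1) given $\theta$, and then Jensen's inequality over $\theta$. The second term in the exponent has mean zero, so (S5) gives
$$E(Z_j\cdot W)\ge dN^{-1/d},\qquad j=0,1.$$
Adding these inequalities and using Cauchy–Schwarz gives $E|Z_0+Z_1|^2\ge4dN^{-2/d}$. Since $E|Z_0-Z_1|^2+E|Z_0+Z_1|^2=4d$, we obtain (S4). ∎

*Proof of Theorem 3.1.* Take $\Gamma_0=\Gamma$. By (2), $\Gamma_1$ is the image of $\Gamma$ under conjugation of the label. By (3), the proposition therefore applies with $N=K$.

Inequality (S3) gives the first bound in (a). It also gives (b), because $\big||u|-|v|\big|\le|u\pm v|$ for real $u$ and $v$.

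For the second bound in (a), add a self-conjugate label for "no move", whose map is the identity and whose $Q$-mass is one. Both measures now have first marginal $\pi$, and (S4) applies with $N=K+1$. ∎

*Proof of Corollary 3.2.* Include the "no move" label at each step, and let $\theta$ be the sequence of the $n$ selected labels. The composite map is increasing. The law of $(X_0,\theta)$ is bounded by $\pi\otimes Q_0$, where $Q_0$ is a product of $n$ measures, each of mass at most two.

By (2), the reversed path is generated by the same chains in the opposite order, with conjugate labels. The law of $(X_n,\theta)$ thus satisfies a bound of the same kind. Now apply (S4) with $N=2^n$. ∎

## S-3 Proof of Theorem 4.1

The upper bound follows from Theorem 3.1(a) and $\mathrm{Gap}\le1$. Indeed, concavity of $t\mapsto1-e^{-t}$ gives
$$1-(K+1)^{-2/d}\le\frac{\log(K+1)}{\log K}\,\big(1-K^{-2/d}\big).$$

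For the lower bound, conjugation by the homeomorphisms $\Phi^{-1}\circ F_i$ reduces the problem to $\pi=\gamma$. Fix $\eta\in(0,1/3)$ and assume $d\ge3$. Limits are taken as $\min(d,K)\to\infty$.

### S-3.1 The multiplicative step

Under $\gamma$, the variable $t=\sqrt d\log(|x|/\sqrt d)$ is independent of the direction $x/|x|$. Its density is proportional to $e^{-U(t)}$, where
$$U(t)=\tfrac d2\big(e^{2t/\sqrt d}-1\big)-\sqrt d\,t.$$
We have $U(0)=U'(0)=0$ and $U''(t)=2e^{2t/\sqrt d}$. Hence $0\le U\le e^2$ on $[-1,1]$, and $U(\pm1)\ge e^{-2}$. By convexity, $U(t+1)-U(t)\ge e^{-2}$ for $t\ge0$, and $U(t-1)-U(t)\ge e^{-2}$ for $t\le0$.

Let $M$ be the Metropolis kernel for the move $x\mapsto e^{u/\sqrt d}x$, which sends $t$ to $t+u$. Here $u=0$ with probability $1/2$, $u=\pm1$ with probability $1/8$ each, and otherwise $u$ is uniform on $[-2,2]$. This is an increasing one-try chain.

We claim that the induced chain for $t$ has gap at least a universal constant $c_0>0$. Compute norms and the Dirichlet form $D$ of a function $g$ with respect to $e^{-U}dt$. Subtract a constant so that $\int_{-1}^1g(t)\,dt=0$. The uniform part of the proposal gives
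$$D\ge\tfrac1{32}e^{-e^2}\int_{-1}^1\!\int_{-1}^1\{g(t)-g(t')\}^2\,dt\,dt'\ge\tfrac18e^{-e^2}\|g1_{[-1,1]}\|^2.$$
The steps $\pm1$ give
$$\int_1^\infty\{g(t)-g(t-1)\}^2e^{-U(t)}\,dt\le8D.$$
With $\beta=\exp(-e^{-2}/2)<1$, the triangle inequality therefore yields
$$\|g1_{t>1}\|\le\sqrt{8D}+\beta\|g1_{t>0}\|\le\sqrt{8D}+\beta\|g1_{[-1,1]}\|+\beta\|g1_{t>1}\|.$$
The same estimate holds for $t<-1$. Thus $\|g\|^2\le D/c_0$ for a universal $c_0$, proving the claim.

Let $\Pi$ denote conditional expectation given the direction. Since $M$ is lazy, $\|M^n-\Pi\|\le(1-c_0)^n$ on $L^2(\gamma)$. Fix $n$, depending only on $\eta$, such that this is at most $\eta$.

### S-3.2 The additive step

Put
$$\mathcal I=\min\left\{(1-\eta)\log K,\ \tfrac d2\log2\right\},\qquad p=e^{-2\mathcal I/d},\qquad\delta=2(1-p).$$
Then $0<\delta\le1$ and, by concavity,
$$\delta\ge(1-\eta)\min\{1,\ 2(1-K^{-2/d})\}.\tag{S6}$$

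Let $S\sim N(0,pI_d)$ and $\Delta\sim\nu=N(0,2\delta I_d)$ be independent. Set $X=S-\Delta/2$ and $Y=S+\Delta/2$. Both are standard normal, and $(X,\Delta)$ has the same law as $(Y,-\Delta)$. The density of $(X,\Delta)$ with respect to $\gamma\otimes\nu$ is
$$w(x,v)=p^{-d/2}\exp\left(\frac{|x|^2}2-\frac{|x+v/2|^2}{2p}\right).$$
The standard normal variables $X_i$ and $S_i/\sqrt p$ have correlation $\sqrt p$. It follows that $\log w(X,\Delta)$ has mean $\mathcal I$ and variance $d(1-p)\le2\mathcal I$.

Let $N=K^{1-\eta/2}$ and
$$\mathcal G=\{(x,v):w(x,v)\le N,\ w(x+v,-v)\le N\}.$$
By Chebyshev's inequality, $(X,\Delta)\in\mathcal G$ with probability tending to one.

We define a kernel $A$ as follows. At $x$, draw $K'=\lfloor4^{-n}K\rfloor-1$ independent increments from $\nu$. Mark each increment $v$ independently with probability $w(x,v)1_{\mathcal G}(x,v)/N$. The first marked increment has the sub-probability law
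$$h(\sigma(x))\,w(x,v)1_{\mathcal G}(x,v)\,\nu(dv),$$
where
$$\sigma(x)=\int w(x,v)1_{\mathcal G}(x,v)\,\nu(dv)\le1,\qquad h(\sigma)=\frac1N\sum_{j=0}^{K'-1}\left(1-\frac\sigma N\right)^j .$$
The function $h$ is decreasing on $[0,1]$. We may therefore accept the first marked increment with probability $h(1)/h(\sigma(x))$, and otherwise stay at $x$.

The measure $\Gamma$ of this chain is $h(1)$ times the law of $(X,\Delta)$ restricted to $\mathcal G$, so it satisfies (2). Moreover, $h(1)=1-(1-1/N)^{K'}\to1$, because $K'/N\to\infty$.

Let $\omega$ be the angle between $X$ and $Y$. We have
$$2|X||Y|(1-\cos\omega)=|\Delta|^2-(|Y|-|X|)^2,\qquad |Y|-|X|=\frac{2S\cdot\Delta}{|X|+|Y|}.$$
The ratios $|X|^2/d$, $|Y|^2/d$ and $|\Delta|^2/(2\delta d)$ tend to one in probability, and $S\cdot\Delta/|\Delta|\sim N(0,p)$. Hence $(1-\cos\omega)/\delta\to1$ in probability. Since $\delta\le1$, we also have $\sin^2\omega\ge(1-o_P(1))\delta$.

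The construction is invariant under orthogonal maps. We use two classical facts about spherical harmonics (Müller, 1966).

First, by the Funk–Hecke formula, spherical harmonics diagonalize the Dirichlet form $\mathcal E_A$ restricted to functions of the direction. The eigenvalue in degree $k$ is
$$h(1)\,E\big[1_{\mathcal G}\{1-C_k(\cos\omega)\}\big],$$
where $C_k$ is the Gegenbauer polynomial of the sphere, normalized by $C_k(1)=1$.

Second, Laplace's formula states that $C_k(\cos\omega)=E_\zeta(\cos\omega+\mathrm i\,\zeta\sin\omega)^k$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Thus $C_1(\cos\omega)=\cos\omega$ and, for $k\ge2$,
$$|C_k(\cos\omega)|\le E_\zeta(\cos^2\omega+\zeta^2\sin^2\omega)=1-\frac{d-2}{d-1}\sin^2\omega .$$

All eigenvalues with $k\ge1$ are consequently at least $(1-o(1))\delta$, uniformly in $k$. For every centred function $\bar f$ of the direction, this gives
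$$\mathcal E_A(\bar f)\ge(1-o(1))\,\delta\,\|\bar f\|^2.\tag{S7}$$

### S-3.3 Combining the two steps

Consider the kernel $M^nAM^n$, with the labels of all its constituent steps drawn in advance. There are at most $4^n(K'+1)\le K$ possible sequences of outcomes, and we take these as the tries. Each gives a map $x\mapsto\lambda x+v$ with $\lambda>0$.

Define the conjugate of a sequence by reversing it and conjugating its entries. The order of the steps is palindromic, so (2) holds. The composite kernel is therefore a $K$-try chain of the required kind.

For centred $f$, put $\bar f=\Pi f$. Then $M^nf=\bar f+r$, where $r\perp\bar f$ and $\|r\|\le\eta\|f-\bar f\|$. Using $\mathcal E_A(r)\le2\|r\|^2$, we obtain
$$
\begin{aligned}
\mathcal E(f)&=\|f\|^2-\|M^nf\|^2+\mathcal E_A(\bar f+r)\\
&\ge(1-\eta^2)\|f-\bar f\|^2+(1-\eta)\mathcal E_A(\bar f)-\eta^{-1}\mathcal E_A(r)\\
&\ge(1-3\eta)\|f-\bar f\|^2+(1-\eta)\mathcal E_A(\bar f).
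\end{aligned}
$$
By (S7), the gap is at least $(1-3\eta-o(1))\delta$. Use (S6) and let $\eta\downarrow0$. ∎

## S-4 Proof of Theorem 5.1

Let $\nu$ be the product measure with density $\prod_if_i$, and let $S$ be the proposal kernel. In the coordinates $u_i=F_i(x_i)$, the kernel $S$ is the symmetric random walk $u\mapsto u+\epsilon b$ on the unit torus.

The character with frequency $k\in\mathbb Z^d$ is an eigenfunction of $S$. Averaging over $\epsilon$ shows that its eigenvalue is $P(b\cdot k=0)$. If $k_j\ne0$, reversing $b_j$ changes $b\cdot k$, so this probability is at most $1/2$. Hence $S$ has gap at least $1/2$ in $L^2(\nu)$. This settles the case $\Psi=0$.

Whatever the current state, the $i$-th proposed coordinate has density $f_i$. Therefore $\int\Psi(y)S(x,dy)\le B$ for every $x$. With $A=\{\Psi\le4B\}$, Markov's inequality gives
$$S(x,A^c)\le\tfrac14\quad\text{for every }x.\tag{S8}$$

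Let $g\in L^2(\pi)$, and subtract a constant so that $\int_Ag\,d\nu=0$. Write $\Xi(dx,dy)=\nu(dx)S(x,dy)$, which is a symmetric measure, and put
$$D_1=\tfrac12\int_{A\times A}\{g(x)-g(y)\}^2\,d\Xi,\qquad D_2=\int_{A^c\times A}e^{-\Psi(x)}\{g(x)-g(y)\}^2\,d\Xi .$$
With $c=\int e^{-\Psi}d\nu$, the Dirichlet form of the Metropolis chain satisfies
$$c\,\mathcal E(g)=\tfrac12\int\min\{e^{-\Psi(x)},e^{-\Psi(y)}\}\{g(x)-g(y)\}^2\,d\Xi\ge e^{-4B}D_1+D_2.$$

Apply the gap of $S$ to the centred function $g1_A$. By (S8),
$$\tfrac12\int_Ag^2\,d\nu\le D_1+\int_Ag(x)^2S(x,A^c)\,\nu(dx)\le D_1+\tfrac14\int_Ag^2\,d\nu .$$
Thus $\int_Ag^2\,d\nu\le4D_1$.

For the complement, use (S8) twice, together with $\Psi\ge0$ and the symmetry of $\Xi$:
$$
\begin{aligned}
\tfrac34\int_{A^c}g^2e^{-\Psi}\,d\nu&\le\int_{A^c\times A}g(x)^2e^{-\Psi(x)}\,d\Xi\\
&\le2D_2+2\int_Ag(y)^2S(y,A^c)\,\nu(dy)\le2D_2+2D_1.
\end{aligned}
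$$
Adding the two parts gives
$$c\,\mathrm{Var}_\pi(g)\le\int g^2e^{-\Psi}\,d\nu\le\tfrac{20}3D_1+\tfrac83D_2\le7e^{4B}c\,\mathcal E(g).\qquad∎$$

## S-5 Proof of Theorem 6.1 and Corollary 6.1

*Proof of Theorem 6.1.* Let $J_{\theta,i}$ be the Jacobian of the $i$-th component $T_{\theta,i}$. It is the Radon–Nikodym derivative characterized by
$$\int h(T_{\theta,i}x)J_{\theta,i}(x)\,dx=\int h(x)\,dx\qquad(h\ge0).$$
We take jointly Borel versions. Almost everywhere they are positive and satisfy $J_{\theta^c,i}(T_{\theta,i}x)J_{\theta,i}(x)=1$.

For $y=T_\theta x$, define
$$R=\frac{\pi(y)}{\pi(x)}\prod_iJ_{\theta,i}(x_i),\qquad R_i=\frac{\pi_i(y_i)}{\pi_i(x_i)}J_{\theta,i}(x_i).$$
Put $L_0=\log R$ and $L_1=q^{-1}\sum_i\log R_i$. The Jacobians cancel in the difference, so
$$\Lambda(y)-\Lambda(x)=L_0-qL_1.\tag{S9}$$

For each fixed $\theta$, a change of variables gives $E_\pi R=E_\pi R_i=1$. Each $R_i$ depends on $x_i$ alone, so (7) with $g_i=R_i^{1/q}$ gives $E_\pi e^{L_1}\le1$. By (3) with $K=1$,
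$$\int e^{L_j}\,d\Gamma\le1,\qquad j=0,1.$$

Both $L_0$ and $L_1$ change sign under $(x,\theta)\mapsto(T_\theta x,\theta^c)$, and this map preserves $\Gamma$. Since $t^2\le4e^{-2}e^t$ for $t\ge0$, we get
$$\int L_j^2\,d\Gamma=2\int_{\{L_j>0\}}L_j^2\,d\Gamma\le8e^{-2}.$$
Minkowski's inequality applied to (S9) now gives $\mathcal E(\Lambda)\le4e^{-2}(1+q)^2$. Dividing by $V$ proves the theorem. ∎

*Proof of Corollary 6.1.* We may standardize the coordinates. Chen, Dafnis and Paouris (2015, Theorem 1(i)) prove that a centred Gaussian vector with unit variances and covariance $C\preceq qI_d$ satisfies (7). We can thus take $q=\lambda_{\max}(C)$.

Write $X=C^{1/2}\xi$ with $\xi\sim N(0,I_d)$. Up to a constant, $\Lambda(X)=\tfrac12\xi^{\mathsf T}(C-I_d)\xi$. Hence
$$V=\tfrac12\operatorname{tr}\{(C-I_d)^2\}=\tfrac12\sum_{i\ne j}C_{ij}^2,$$
which gives the first bound.

For the autoregression, the absolute row sums give $1+\lambda_{\max}(C)\le2/(1-|\rho|)$. The entries next to the diagonal give $\sum_{i\ne j}C_{ij}^2\ge2(d-1)\rho^2$. Since $16/e^2<2.2$, the second bound follows. ∎
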